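\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{The Exact Cost of Jointly Commanding Many Identical Control Loops Near Critical Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mother spacecraft that controls $K$ daughter probes can send each probe its own packet, or send one packet to all of them. The rate-cost function used to design such systems assigns the same linear quadratic regulator (LQR) cost to both options. We determine what joint commands actually achieve near the stability threshold. The loops are identical, scalar, and Gaussian, with open-loop gain $a>1$. The link is noiseless, shared randomness is allowed, and the entropy rate of the packets exceeds the threshold by $\delta$ nats per cycle. As $\delta\to0$ and then $K\to\infty$, we prove that the minimum excess cost is asymptotic to $C(a)K^2/\delta^2$, and we give $C(a)$ explicitly for every $a>1$. Separate packets cost a factor of order $K$ more. The optimum is attained by a tree codebook built from a Ruelle cascade. It is used in every cycle if $a^2\geq2+\sqrt5$, and in periodic bursts otherwise. The converse rests on a new, asymptotically sharp isoperimetric inequality for nested partitions of Gaussian space.
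\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}
In the mother-daughter system of Fang \emph{et al.} \cite{fang}, one spacecraft closes many sensing-communication-computing-control ($\mathbf{SC}^3$) loops. Each daughter has its own downlink, and the mother divides her power so as to minimize a sum of rate-cost functions. Power is scarce in space, so the region in which the loops are barely stabilizable is important. It is also the region in which the closed-form allocation of \cite{fang} loses accuracy.

This architecture raises a question that does not arise for a single loop. The mother sees all the states, so she could encode all the commands together. When the plants are independent, does this help, and what is the best joint code? The rate-cost function predicts no gain. However, it is only a lower bound, and it does not account for the discreteness of commands. We show that, near the threshold, the spare rate is spent on the boundaries between quantization cells. The question then becomes one about nested partitions with small boundary area, which we solve in high dimension.

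\subsection{Related Works}
\subsubsection{Rate-Limited Control}
Nair and Evans identified the rate needed for mean-square stability \cite{nair}, and Kostina \emph{et al.} found the exact alphabet size \cite{kprs}. Tatikonda \emph{et al.} related the LQR cost to sequential rate-distortion theory \cite{tsm}. Kostina and Hassibi derived the lower bound used in \cite{fang} and studied the entropy of the commands as a measure of rate \cite{kh}.

That lower bound becomes tight for many independent loops at a fixed rate \emph{per loop}; see the discussion in \cite{atay}. For a fixed system, the known guarantees have additive rate gaps, as listed in Table~\ref{tab:related}. These gaps do not vanish at the threshold, so they do not determine the cost there.

\begin{table}[h]
\centering
\caption{Achievability results, specialized to $K$ scalar loops}
\label{tab:related}
\begin{tabular}{lll}
\toprule
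Work & Rate measure & Guarantee\\
\midrule
Tanaka \emph{et al.} \cite{tanaka} & Prefix-free length & Within $O(K)$ bits of the lower bound\\
Kostina and Hassibi \cite{kh} & Entropy & Within $O(\log K)$ bits plus a term that vanishes at high rate\\
Atay \emph{et al.} \cite{atay} & Prefix-free length & Within $\log_2(F+3.4)+2$ bits of the lower bound $F$\\
This work & Entropy & Exact leading term of the cost as $\delta\to0$, then $K\to\infty$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Partitions With Small Boundary}
Kindler \emph{et al.} showed that tiles in $\R^K$ can have a surface area smaller than that of cubes by a factor of order $\sqrt K$ \cite{korw}. The same effect underlies the gain from joint commands. The closest result to our converse is the Gaussian multi-bubble theorem of Milman and Neeman \cite{mn}, which treats one partition with equally weighted interfaces. Causal coding leads to a sequence of nested partitions in which older interfaces cost more. Their theorem does not cover this case, and we do not use it.

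Our proof borrows paired calibrations \cite{lm}, the stochastic approach to Gaussian isoperimetry \cite{eldan}, and the sharp-interface method \cite{modica}. It also uses the concave majorant familiar from the generalized random energy model \cite{dg}. Our code combines the Poisson representation of Li and El Gamal \cite{li} with Ruelle's cascades \cite{ruelle}.

\subsection{Main Contributions}
All results on the control cost concern identical scalar Gaussian loops, with rate measured by entropy.
\begin{enumerate}
\item We find the exact leading term of the optimal cost as $\delta\to0$ and then $K\to\infty$, for every $a>1$. The converse covers all causal policies.
\item We prove a sharp tradeoff between weighted interface area and distortion for nested partitions in high dimension.
\item We construct a code that attains this tradeoff, and we identify its optimal transmission period.
\item We deduce that, as $\delta\to0$, separate packets are worse by a factor of order $K$.
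\end{enumerate}

\subsection{Organization and Notation}
Section~\ref{sec:model} gives the model, and Section~\ref{sec:main} gives the main results. Section~\ref{sec:comp} compares joint and separate commands. Section~\ref{sec:num} evaluates the formulas, and Section~\ref{sec:con} concludes.

Logarithms are natural, $x_+=\max\{x,0\}$, and $h_2$ is the binary entropy. We write $\Phi$ for the standard normal distribution function and $\gamma$ for the standard Gaussian measure on $\R^K$. The Gaussian area of a surface is the integral of the Gaussian density over it. Standard facts on sets of finite perimeter can be found in \cite{afp}. Symbols introduced in an appendix are local to it.

\section{System Model}\label{sec:model}
The states of the $K$ loops form a vector in $\R^K$ that evolves as
\begin{equation}
x_{t+1}=ax_t+u_t+v_t,\qquad a>1,
\end{equation}
where $x_0,v_0,v_1,\dots$ are independent $\mathcal N(0,\sigma^2I)$ vectors. We put $\rho=1/a$. An $m$-dimensional loop whose matrices are all multiples of the identity counts as $m$ scalar loops.

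The mother and the daughters share a seed $\omega$ that is independent of the noise. In cycle $t$, the mother broadcasts a packet $m_t$ from a countable set. The packet is a function of $(x_0,\dots,x_t,\omega)$. The control $u_t$ is a function of $(m^t,\omega)$, where $m^t=(m_0,\dots,m_t)$. The stability threshold is $K\log a$, and we impose
\begin{equation}\label{eq:rate}
\limsup_{T\to\infty}\frac1TH(m^{T-1}\mid\omega)\leq K\log a+\delta .
\end{equation}
Every fixed-length or prefix-free code of this average rate satisfies \eqref{eq:rate}.

For weights $q>0$ and $r\geq0$, the LQR cost is $\limsup_T\frac1T\sum_{t<T}\E(q\|x_t\|^2+r\|u_t\|^2)$. Let $S>0$ solve $S=q+a^2(S-M)$ with $M=S^2/(S+r)$. Without a rate constraint, the optimal cost is $KS\sigma^2$. We denote by $J_K(\delta)$ the infimum of the cost in excess of $KS\sigma^2$ under \eqref{eq:rate}.

It is convenient to remove the effect of the controls. Define
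\begin{equation}
\xi_t=x_0+\sum_{i<t}\rho^{i+1}v_i,\qquad \xi=\lim_{t\to\infty}\xi_t,\qquad s_t=\frac{\sigma\rho^t}{\sqrt{a^2-1}}.
\end{equation}
Then $\xi-\xi_t\sim\mathcal N(0,s_t^2I)$ is independent of the past, and $x_t-a^t\xi_t$ is known to the daughters. Choosing $u_t$ is thus equivalent to choosing an estimate $\hat\xi_t(m^t,\omega)$, through
\[
u_t=-\frac{aS}{S+r}\big(x_t-a^t\xi_t+a^t\hat\xi_t\big).
\]
With $D_t=a^{2t}\E\|\xi_t-\hat\xi_t\|^2$, completing the square gives
\begin{equation}\label{eq:cost}
\sum_{t<T}\E(q\|x_t\|^2+r\|u_t\|^2)=(T+1)KS\sigma^2-S\,\E\|x_T\|^2+a^2M\sum_{t<T}D_t .
\end{equation}
The rate decomposes as
\begin{equation}\label{eq:balance}
H(m^{T-1}\mid\omega)=I(\xi;m^{T-1}\mid\omega)+\sum_{t<T}H_t,\qquad H_t\triangleq H(m_t\mid\xi,m^{t-1},\omega).
\end{equation}
By data processing, the mutual information is at most $I(\xi;\xi_{T-1})=TK\log a$.

Conversely, if the cost is finite, then $\E\|x_T\|^2$ is bounded along a sequence of horizons $T$. At these horizons, the daughters know $a^T\xi$ with bounded mean-square error. The Gaussian maximum-entropy bound then shows that the mutual information is at least $TK\log a-O(1)$. The problem is therefore to trade the time average of $H_t$, which is limited to $\delta$, against the time average of $D_t$.

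\section{Joint Command Coding Near Critical Stability}\label{sec:main}
\subsection{The Optimal Cost}
Define
\begin{equation}\label{eq:const}
\kappa=\int_{\R}h_2(\Phi(z))\,dz\approx1.806,\qquad
\phi(N)=\frac{(1-\rho^{2N})\rho^{-2N/3}}{N},\qquad \mu=\min_{N\in\mathbb N^+}\phi(N),
\end{equation}
and
\begin{equation}\label{eq:theta}
\Theta(a)=\frac{a^2\mu^3}{(a^2-1)^2}=\frac{a^2}{(a^2-1)^2}\min_{N\in\mathbb N^+}\frac{(a^{2N}-1)^3}{N^3a^{4N}} .
\end{equation}

\begin{theorem}\label{th:main}
For every $a>1$,
\begin{equation}
\lim_{K\to\infty}\liminf_{\delta\to0}\frac{\delta^2J_K(\delta)}{K^2}
=\lim_{K\to\infty}\limsup_{\delta\to0}\frac{\delta^2J_K(\delta)}{K^2}
=C(a)\triangleq\frac{\kappa^2}{2}M\sigma^2\Theta(a).
\end{equation}
The upper bound $\limsup_{\delta\to0}\delta^2J_K(\delta)\leq C(a)K^2$ holds for every $K$.
\end{theorem}

We prove the converse in the next subsection and achievability in the one after it.

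\subsection{Converse: Nested Partitions}
A \emph{nested partition of depth $k$} is a sequence $\mathcal P_0,\dots,\mathcal P_{k-1}$ of countable partitions of $\R^K$, each refining the previous one, with finite total Gaussian perimeter. Each cell has a reproduction point. We put $\mathcal P_{-1}=\{\R^K\}$.

An \emph{interface of level $l$} separates two cells of $\mathcal P_l$ that lie in the same cell of $\mathcal P_{l-1}$. Let $A_l$ be the Gaussian area of these interfaces, each counted once. Let $d_l$ be the mean squared distance from $g\sim\gamma$ to its reproduction point in $\mathcal P_l$. We set
\begin{equation}
\bar A=\frac1k\sum_{l<k}\rho^lA_l,\qquad \bar d=\frac1k\sum_{l<k}\rho^{-2l}d_l .
\end{equation}

Given $\xi$, a packet is uncertain mainly when $\xi$ is close to an interface. The next lemma makes this precise for arbitrary policies.

\begin{lemma}\label{lem:transfer}
There are numbers $\kappa_k>0$, depending only on $a$ and $k$, with $\kappa_k\to\kappa$ and the following property. Fix $K$, $k$, and $c_1,c_2,b>0$. Suppose that, for all sufficiently large $\Lambda$, every nested partition of depth $k$ satisfies $2c_1\bar A/\Lambda+c_2\Lambda^2\bar d\geq3b$. Then
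\begin{equation}
\liminf_{\delta\to0}\delta^2J_K(\delta)\geq\frac{a^2M\sigma^2}{a^2-1}\cdot\frac{\kappa_k^2b^3}{c_1^2c_2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:transfer}.
\end{IEEEproof}

\begin{theorem}\label{th:iso}
Fix $a>1$, $k\geq1$, and $\eta>0$. There is $K_0$ such that, for all $K\geq K_0$ and $\Lambda\geq K$, every nested partition of $\R^K$ of depth $k$ satisfies
\begin{equation}\label{eq:iso}
\frac{2\sqrt2\,\bar A}{\Lambda}+\frac{(a^2-1)\Lambda^2\bar d}{K^2}\geq3(\mu-\eta).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:iso} and~\ref{app:sched}.
\end{IEEEproof}

Apply Lemma~\ref{lem:transfer} with $c_1=\sqrt2$, $c_2=(a^2-1)/K^2$, and $b=\mu-\eta$. Letting $K\to\infty$, and then $k\to\infty$ and $\eta\to0$, proves the converse part of Theorem~\ref{th:main}.

\subsection{Achievability: The Cascade Code}
Fix a period $N$, a depth $k$, and $\eta>0$. For $0\leq l<k$, put
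\[
\varrho=\rho^N,\qquad\beta=\varrho^2,\qquad\tau_l=\varrho^{-2l},\qquad\Delta_l=\tau_l-\tau_{l-1},\qquad\tau_{-1}=0 .
\]
Let $\chi_l$ be a smooth, even, compactly supported product density on $\R^K$. Each coordinate has variance $1/\Delta_l$ and Fisher information at most $(1+\eta)\Delta_l$. A smoothly truncated Gaussian has these properties. We work on a cubic torus $\mathbb T$ whose side exceeds twice the diameter of every support.

The codebook is a tree with its root at level $-1$. The children $i$ of each node carry marks $(y_i,E_i)$, which form an independent unit-intensity Poisson process on $\mathbb T\times(0,\infty)$. For a node $i$ of level $l$, define recursively
\begin{equation}\label{eq:race}
T_i(z)=\frac{E_i}{\chi_l(y_i-z)}\times
\begin{cases}1,&l=k-1,\\ \Gamma(1-\beta)\,S_i(z)^\beta,&l<k-1,\end{cases}
\qquad S_i(z)=\min_{j\text{ child of }i}T_j(z).
\end{equation}
The factor $S_i^\beta$ favors nodes whose descendants also fit $z$ well.

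One realization of the tree is fixed. In each block of $kN$ cycles, starting at time $t_0$, the system operates as follows with a scale parameter $\epsilon>0$.
\begin{enumerate}
\item Start at the root, and draw a shared dither $\vartheta$ uniformly from one period.
\item At time $t=t_0+lN$, the mother computes $z_l=\epsilon\xi_t/s_{t_0}+\vartheta$. She moves to the child $i$ of the current node that minimizes $T_i(z_l)$. The packet identifies $i$ and the periodic copy $y^{(l)}$ of $y_i$ nearest to $z_l$.
\item The daughters estimate $z_l$ by $\sum_{j\leq l}\Delta_jy^{(j)}/\tau_l$ and convert this to $\hat\xi_t$. They keep this estimate for the next $N-1$ cycles, in which nothing is sent.
\end{enumerate}

\begin{theorem}\label{th:ach}
For all $K$ and $N$, cascade codes yield
\begin{equation}
\limsup_{\delta\to0}\delta^2J_K(\delta)\leq\frac{\kappa^2}{2}M\sigma^2K^2\,\frac{a^2\phi(N)^3}{(a^2-1)^2}.
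\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:ach}.
\end{IEEEproof}

Minimizing over $N$ completes the proof of Theorem~\ref{th:main}.

\section{Comparisons With Separate Commands}\label{sec:comp}
\subsection{The Gain From One Common Packet}
If each loop is encoded on its own, the best division of the spare rate gives the excess cost
\[
J_K^{\rm sep}(\delta)=\inf\Big\{\sum_{i=1}^KJ_1(\delta_i):\ \delta_i>0,\ \sum_i\delta_i\leq\delta\Big\}.
\]
The rate-cost function of \cite{kh,fang} bounds both $J_K$ and $J_K^{\rm sep}$ from below by the same quantity, $KM\sigma^2/(e^{2\delta/K}-1)$. The true costs differ by an unbounded factor.

\begin{theorem}\label{th:sep}
For every fixed $K$, as $\delta\to0$,
\begin{equation}\label{eq:sep}
\frac{\kappa^2}{12}\,\frac{a-1}{a+1}M\sigma^2-o(1)\leq\frac{\delta^2J_K^{\rm sep}(\delta)}{K^3}\leq C(a)+o(1).
\end{equation}
In particular, $\liminf_{\delta\to0}J_K^{\rm sep}(\delta)/J_K(\delta)\geq\dfrac{(a-1)K}{6(a+1)\Theta(a)}$.
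\end{theorem}
\begin{IEEEproof}
Consider a nested partition of $\R$. Let $\psi(y)=(3y-y^3)/2$ for $|y|\leq1$, and $\psi(y)=\operatorname{sign}y$ otherwise. Then $|\psi|\leq1$ and $\psi'(y)\geq\frac32(1-y^2)$. On a cell of level $l$ with reproduction point $c$, integrate the derivative of $\psi(\Lambda\rho^{-l}(g-c))$ by parts against $\gamma$. Summing over the cells gives
\[
\tfrac32\Lambda\rho^{-l}(1-\Lambda^2\rho^{-2l}d_l)\leq2\sum_{j\leq l}A_j+1 .
\]
Multiplying by $2\rho^l/\Lambda$ and averaging over $l$, we obtain
\[
\frac{4\bar A}{(1-\rho)\Lambda}+3\Lambda^2\bar d\geq3-\frac2\Lambda .
\]
Lemma~\ref{lem:transfer}, with $b\uparrow1$ and $k\to\infty$, gives the lower bound for $K=1$. The general case follows from $\sum_i\delta_i^{-2}\geq K^3/\delta^2$. The upper bound follows from Theorem~\ref{th:ach} for one loop, with $\delta_i=\delta/K$.
\end{IEEEproof}

\subsection{Analysis of the Transmission Period}
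We can write $\phi(N)=f(N\log a^2)\log a^2$, where
\begin{equation}\label{eq:f}
f(Q)=\frac{(1-e^{-Q})e^{Q/3}}{Q}=\int_{-2/3}^{1/3}e^{sQ}\,ds
\end{equation}
is convex. Moreover,
\begin{equation}\label{eq:double}
\frac{\phi(2N)^3}{\phi(N)^3}=\frac{(1+w)^3}{8w},\qquad w=\rho^{2N}.
\end{equation}
For $w\in(0,1)$, this ratio is at least one exactly when $w\leq\sqrt5-2$. Hence $N=1$ is an optimal period if and only if $a^2\geq2+\sqrt5$, and then $\Theta(a)=1-a^{-2}$.

For smaller $a$, the optimal cascade code is silent between bursts. The minimum of $f$ is at $Q\approx2.15$. As $a\downarrow1$, the mother therefore transmits each time the estimation error has grown by a factor of about $e^{Q/2}\approx2.93$.

\section{Numerical Results and Discussion}\label{sec:num}
Table~\ref{tab:num} evaluates \eqref{eq:theta} and Theorem~\ref{th:sep}; no simulation is involved. Compared with the period $N=1$, the optimal period lowers the constant by about $21\%$ at $a=\sqrt2$ and by about $35\%$ at $a=1.1$. The saving tends to about $40\%$ as $a\downarrow1$. With 400 scalar loops, joint commands reduce the limiting cost by a factor of at least 28 in every row.

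\begin{table}[h]
\centering
\caption{Optimal periods and constants}
\label{tab:num}
\begin{tabular}{ccccc}
\toprule
$a$ & Optimal $N$ & $\Theta(a)$ & Value at $N=1$ & Guaranteed gain over separate packets\\
\midrule
$1.1$ & 11 & 0.113 & 0.174 & $0.070K$\\
$\sqrt2$ & 3 & 0.397 & 0.500 & $0.072K$\\
$2$ & 2 & 0.732 & 0.750 & $0.075K$\\
$3$ & 1 & 0.889 & 0.889 & $0.093K$\\
\bottomrule
\end{tabular}
\end{table}

Two limitations should be kept in mind. First, the limit $\delta\to0$ is taken before $K\to\infty$, and we do not bound the speed of convergence. Second, the converse applies to fixed-length and prefix-free packets, but we prove achievability only under the entropy constraint \eqref{eq:rate}.

\section{Conclusions}\label{sec:con}
We have determined the leading term of the optimal LQR cost of many identical scalar loops whose entropy rate is just above the stability threshold. A common packet reduces this cost by a factor of order $K$, which the rate-cost function does not detect. The optimum is attained by a cascade code with an explicit period. The exact constant for loops with different gains, or with packets of fixed length, is left open.

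\appendices
\section{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}
Let $Y=\liminf_{\delta\to0}\delta^2J_K(\delta)/(a^2Ms_0^2)$, which we may assume finite. Take a sequence of policies that attains this limit. Fix a large $L_0$. Choose $n$ so that $\epsilon=\rho^n$ satisfies $\delta/\epsilon\in[L_0,aL_0)$, and pass to a subsequence on which $\delta/\epsilon\to L$.

\emph{Step 1: Windows.}
Fix a time $t_0$ and condition on $\mathcal F=(\omega,\xi_0,\dots,\xi_{t_0})$. Then $g=(\xi-\xi_{t_0})/s_{t_0}$ has law $\gamma$. The \emph{label of level $l$} is the string $(m_{t_0+1},\dots,m_{t_0+n+l})$. It determines the estimate $\hat g_l=(\hat\xi_{t_0+n+l}-\xi_{t_0})/s_{t_0}$.

Let $e_j(g)$ be the conditional entropy of $m_{t_0+j}$ given the earlier packets, at the given values of $\mathcal F$ and $g$. Define
\[
\mathsf E=\frac1\epsilon\sum_{n<j<n+k}\int e_j\,d\gamma,\qquad
\mathsf B=\sum_{1\leq j\leq n}\rho^{-j}\int e_j\,d\gamma,\qquad
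\mathsf U=\sum_{1\leq j<n+k}\int e_j\,d\gamma,
\]
and $\mathsf D=\frac1k\sum_{l<k}\rho^{-2l}\E[\|g-\hat g_l\|^2\mid\mathcal F]$. Since conditioning reduces entropy, $\E e_j(g)\leq H_{t_0+j}$. Average over $\mathcal F$ and over $t_0$, along the horizons chosen after \eqref{eq:balance}. By \eqref{eq:cost} and \eqref{eq:balance}, as $\delta\to0$,
\begin{equation}\label{eq:avg}
\E\mathsf E\leq kL+o(1),\quad \E\mathsf B\leq\frac{L}{1-\rho}+o(1),\quad \E\mathsf U\leq(n+k)\delta\to0,\quad \E\mathsf D\leq\frac{Y}{L^2}+o(1).
\end{equation}

\emph{Step 2: Gradient bounds.}
Given $g$, the path $(\xi_{t_0+1},\dots,\xi_{t_0+j})$ is Gaussian with a fixed covariance. Changing $g$ by $y$ shifts its mean by a vector of Mahalanobis norm $\|y\|\sqrt{\rho^{-2j}-1}$. By the Neyman--Pearson lemma, the conditional probability $p(g)$ of any event determined by this path satisfies
\begin{equation}\label{eq:grad}
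\|\nabla p\|\leq\rho^{-j}\Psi(p),\qquad \Psi(p)\triangleq\Phi'(\Phi^{-1}(p))\leq p\sqrt{2\log(1/p)} .
\end{equation}

For a label $\lambda$ of level $l$, let $p_\lambda(g)$ be its conditional probability, and let $F_\lambda=(2p_\lambda-1)_+$. Within one level, the sets $\{F_\lambda>0\}$ are disjoint. Write $1-p_\lambda=\sum_jp^{(j)}$, where $p^{(j)}$ is the probability that the packets first deviate from $\lambda$ at step $j$. Where $p_\lambda>1/2$, we have $p^{(j)}<1/2$ and
\[
e_j\geq p^{(j)}\log\Big(1+\frac1{2p^{(j)}}\Big)\geq c\,\Psi(p^{(j)})
\]
for an absolute constant $c>0$. Hence, for an absolute constant $C$,
\begin{equation}\label{eq:bv}
\sum_{\lambda\text{ of level }l}\|\nabla F_\lambda\|\leq C\sum_{j\leq n+l}\rho^{-j}e_j .
\end{equation}
Also $\max_\lambda p_\lambda\geq\exp(-\sum_je_j)$, so $\int(1-\sum_\lambda F_\lambda)\,d\gamma\leq2\mathsf U$.

\emph{Step 3: Compactness.}
Consider any sequence of conditioned windows with $\epsilon\to0$ and $\mathsf U\to0$, along which $\mathsf E$, $\mathsf B$, and $\mathsf D$ have finite limits. Number the labels of level $k-1$ by decreasing $\gamma(F_i>0)$, so that $\gamma(F_i>0)\leq1/i$.

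By \eqref{eq:bv} and Sobolev's inequality, $\sum_i\|F_i\|_{L^s}$ is bounded on each ball for some $s>1$. By H\"older's inequality, the integral of $\sum_{i>i_0}F_i$ over that ball is $O(i_0^{-(1-1/s)})$, uniformly along the sequence. Rellich's theorem and a diagonal argument give a subsequence on which every $F_i$ converges in $L^1(\gamma)$. The limits have disjoint supports and sum to one. They are therefore the indicators of a partition with finite total Gaussian perimeter.

Pass to a further subsequence on which the level where labels $i$ and $i'$ first differ is eventually constant, for each pair $i,i'$. This defines a nested partition. Each of its cells $E$ has labels $\lambda$ with $p_\lambda\to1_E$ in $L^1(\gamma)$. The estimates attached to cells of positive measure are bounded, so we may assume that they converge. Fatou's lemma gives $\bar d\leq\lim\mathsf D$.

\emph{Step 4: The price of an interface.}
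Fix $\zeta\in(0,1/4)$. Let $\nu$ be a subsequential weak-$*$ limit of the measures
\[
\Big(\frac1\epsilon\sum_{j>n}e_j+\frac{\kappa}{2\zeta}\sum_{\pi\text{ of level }0}\|\nabla F_\pi\|\Big)\,d\gamma .
\]
At almost every point of an interface of level $l$, the two adjacent cells blow up to complementary half-spaces. Let $\lambda$ label one of them, and let $\pi$ be its ancestor of level 0. Take a small cylinder centered at this point, with its axis along the normal. As $\epsilon\to0$ and then the cylinder shrinks, all but a vanishing fraction of the segments parallel to the axis contain a point with $p_\lambda\geq1-\zeta$ and a point with $p_\lambda\leq\zeta$.

If $p_\pi<1-2\zeta$ somewhere on such a segment, then $F_\pi$ varies by at least $2\zeta$ on it, because $p_\pi\geq p_\lambda$. The second term then integrates to at least $\kappa$ along the segment.

Otherwise, on the whole segment,
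\[
\sum_{j>n}e_j\geq p_\pi h_2(p_\lambda/p_\pi)\geq h_2(p_\lambda)-h_2(2\zeta).
\]
By \eqref{eq:grad}, $\|\nabla p_\lambda\|\leq\Psi(p_\lambda)/(\epsilon\rho^l)$. The first term therefore integrates to at least $\rho^l\kappa(\zeta)$, where
\[
\kappa(\zeta)=\int_\zeta^{1-\zeta}\frac{(h_2(p)-h_2(2\zeta))_+}{\Psi(p)}\,dp\ \uparrow\ \kappa\quad\text{as }\zeta\downarrow0 .
\]
By differentiation of measures, $\nu$ dominates $\rho^l\kappa(\zeta)$ times Gaussian area on the interfaces of level $l$. Interfaces of different levels are essentially disjoint. With \eqref{eq:bv}, this gives
\[
\kappa(\zeta)\,k\bar A\leq\lim(\mathsf E+C_\zeta\mathsf B),\qquad C_\zeta=C\kappa/(2\zeta).
\]

\emph{Step 5: Averaging.}
Fix a large $\Lambda$ and $\eta>0$. There is $\eta'>0$ such that every conditioned window with $\epsilon,\mathsf U\leq\eta'$ satisfies
\[
\frac{2c_1(\mathsf E+C_\zeta\mathsf B)}{k\kappa(\zeta)\Lambda}+c_2\Lambda^2\mathsf D\geq3b-\eta .
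\]
Indeed, by Steps 3 and 4, a sequence of counterexamples would yield a nested partition that violates the hypothesis.

Now average using \eqref{eq:avg}. The probability that $\mathsf U>\eta'$ tends to zero, and the left side is nonnegative. Letting $\eta\to0$, we obtain
\[
\frac{2c_1L}{\kappa_k\Lambda}+\frac{c_2\Lambda^2Y}{L^2}\geq3b,\qquad \kappa_k\triangleq\frac{\kappa(\zeta)}{1+C_\zeta/(k(1-\rho))}.
\]
We take $\zeta=1/(5\sqrt k)$, so that $\kappa_k\to\kappa$. The choice $\Lambda=c_1L/(\kappa_kb)$ is admissible when $L_0$ is large, and it gives $Y\geq\kappa_k^2b^3/(c_1^2c_2)$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:iso}}\label{app:iso}
Put $C_l=\rho^{2l}-\rho^{2l+2}$ and $W_l=(a^2-1)\rho^{-2l}$. We use the following inequality, which is proved in Appendix~\ref{app:sched}.

\begin{lemma}\label{lem:sched}
If $\alpha_0\geq\dots\geq\alpha_{k-1}>0$ and $0=\tau_{-1}<\tau_0\leq\dots\leq\tau_{k-1}$, then
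\begin{equation}\label{eq:sched}
\sum_{l<k}\Big[\alpha_l(\tau_l-\tau_{l-1})+\frac{C_l}{\alpha_l}+\frac{W_l}{\tau_l}\Big]\geq3\mu k .
\end{equation}
\end{lemma}

Consider a sequence of nested partitions with $K\to\infty$ and $\Lambda\geq K$, along which the left side of \eqref{eq:iso} is bounded. Thus $A_l=O(\Lambda)$ and $d_l=O(K^2/\Lambda^2)$. It suffices to show that the lower limit of that left side is at least $3\mu$. We construct a vector field with a large flux and small jumps.

\emph{Step 1: A scale at which cells behave like half-spaces.}
Let $B$ be a standard Brownian motion in $\R^K$, and let $X_l$ be the cell of level $l$ that contains $B_1$. Define
\[
p_E(t,x)=\Pr(B_1\in E\mid B_t=x),\qquad U_l(t)=\Lambda^{-1}\nabla\log p_{X_l}(t,B_t).
\]
Then $\Lambda U_l(t)=\E[B_1-B_t\mid B_t,X_l]/(1-t)$. In the filtration enlarged by $X_l$, the process $U_l$ is a martingale on $[0,1)$. By Doob's transform and It\^o's formula, there is a Brownian motion $\tilde B$ in that filtration with
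\begin{equation}\label{eq:sde}
dB=\Lambda U_l\,dt+d\tilde B,\qquad d\log p_{X_l}=\tfrac12\Lambda^2\|U_l\|^2dt+\Lambda\ip{U_l}{d\tilde B},
\end{equation}
and $p_{X_l}(t,B_t)\to1$ as $t\to1$. Moreover,
\[
\Lambda\,\E\|U_l(t)\|=\sum_{E\in\mathcal P_l}\E\|\nabla p_E(t,B_t)\|\leq2\sum_{j\leq l}A_j .
\]
So $\E\|U_l(t)\|=O(1)$, and Doob's maximal inequality shows that $\sup_t\|U_l(t)\|$ is bounded in probability.

Let $\psi(x)=\sqrt{1+\|x\|^2}$. The function $t\mapsto\sum_l\E\psi(U_l(t))$ is nondecreasing and bounded. Divide the range $\Lambda^2(1-t)\in[K^{1/4},K^{1/2}]$ into $\lfloor\sqrt{\log K}\rfloor$ intervals of equal logarithmic length. On one of them, say $[t,t']$, this function increases by $o(1)$. With $R=\Lambda\sqrt{1-t}$, we have
\[
R\to\infty,\qquad R^2=o(K),\qquad 1-t'=o(1-t).
\]
For $\|x\|\leq b$, there is $c_b>0$, independent of the dimension, such that
\[
\psi(x')-\psi(x)-\ip{\nabla\psi(x)}{x'-x}\geq c_b\min\{\|x'-x\|,\|x'-x\|^2\}.
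\]
From now on, write $U_l=U_l(t)$. The martingale property gives, for each fixed $b$,
\begin{equation}\label{eq:flat}
\sup_{s\in[t,t']}\E\big[\|U_l(s)-U_l\|\,1\{\|U_l\|\leq b\}\big]\to0 .
\end{equation}
Put $z=(B_1-B_t)/\sqrt{1-t}$, and integrate \eqref{eq:sde} over $[t,1]$. Use \eqref{eq:flat} on $[t,t']$ and the maximal bound on $[t',1]$. After normalization, the Brownian terms are of order $1/R$. Hence, in probability,
\begin{equation}\label{eq:half}
R^{-2}\log\frac1{p_{X_l}(t,B_t)}-\frac12\|U_l\|^2\to0,\qquad
\frac{\ip{U_j}{z}}{R}-\ip{U_j}{U_l}\to0\quad(j\leq l).
\end{equation}
Comparing the pairs $(j,l)$ and $(j,j)$ also gives $\ip{U_l-U_j}{U_j}\to0$.

\emph{Step 2: Adjacent cells are not negatively correlated.}
Condition on $B_t$, and view the partition in the standard Gaussian variable $z$. Each cell $E$ has a mass $p_E$ and a vector $U_E=\Lambda^{-1}\nabla\log p_E(t,B_t)$. The whole space is a cell of level $-1$, with $p=1$ and $U=0$.

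Fix $b$ large and $0<\zeta\ll\eta\ll1$. Below, the constants in $O(\cdot)$ do not depend on $b$, $\zeta$, or $\eta$. Call a cell \emph{regular} if, for all cells $E\subseteq P$ among it and its ancestors,
\[
\|U_E\|\leq b,\qquad \big|R^{-2}\log(1/p_E)-\tfrac12\|U_E\|^2\big|\leq\zeta,\qquad|\ip{U_E-U_P}{U_P}|\leq\zeta .
\]
There are finitely many regular cells. Define
\[
Z(z)=\sum\frac{p_Ep_{E'}}{p_P}\exp\Big(R\ip Vz-\frac{R^2}2\|V\|^2\Big),\qquad V=U_E+U_{E'}-U_P,
\]
where the sum is over regular cells $P$ and regular descendants $E,E'$ of $P$, including $P$ itself. Each triple of levels contributes at most one to the mean, so $\int Z\,d\gamma\leq(k+1)^3$.

Draw $\zeta'$ uniformly from $[\zeta,2\zeta]$. Call a point $z$ \emph{$l$-good} if its cell of level $l$ is regular and
\begin{equation}\label{eq:good}
R^{-2}\log Z(z)\leq\zeta',\qquad \big|\ip{U_j}{z}/R-\|U_j\|^2\big|\leq\zeta'\quad(j\leq l).
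\end{equation}
By \eqref{eq:half} and Markov's inequality, $z$ is $(k-1)$-good with probability at least $1-O(1/b)-o(1)$.

Suppose that $z$ lies on the common boundary of regular cells $E,E'\subseteq P$, and that \eqref{eq:good} holds for both. Put $\Sigma=\|U_E\|^2+\|U_{E'}\|^2-\|U_P\|^2$. The corresponding term of $Z(z)$ has logarithm $R^2(\Sigma/2-\|V\|^2/2+O(\zeta))$, which must be at most $2\zeta R^2$. Therefore
\begin{equation}\label{eq:pair}
\ip{U_E-U_P}{U_{E'}-U_P}=\tfrac12(\|V\|^2-\Sigma)\geq-O(\zeta).
\end{equation}

\emph{Step 3: The vector field.}
At a point $z$, put $w_l=U_l-U_{l-1}$ if $z$ is $l$-good, and $w_l=0$ otherwise. Regularity gives $\ip{w_j}{w_l}=O(\zeta)$ for $j\neq l$. Define
\[
\Delta_l=\|w_l\|^2+\eta,\qquad\tau_l=\sum_{j\leq l}\Delta_j,\qquad
\alpha_l^2=\min_{i\leq l}\ \max_{l\leq n<k}\frac{C_i+\dots+C_n}{\Delta_i+\dots+\Delta_n},\qquad
\theta(z)=\sum_l\alpha_lw_l .
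\]
The numbers $\alpha_l^2$ are the slopes of the least concave majorant of the origin and the points $(\tau_l,C_0+\dots+C_l)$. Thus $\alpha_l$ is nonincreasing and at most $\eta^{-1/2}$. Summing over the linear pieces of the majorant gives
\begin{equation}\label{eq:hull}
\sum_l\alpha_l^2\Delta_l=\sum_lC_l,\qquad\sum_l\alpha_l\Delta_l=\sum_lC_l/\alpha_l .
\end{equation}

We bound the jump of $\theta$ across an interface of level $j$, using primes for the other side. For almost every $\zeta'$, at almost every point of the interface, we have $w_l=w_l'$ for all $l<j$.

Since $\alpha$ is nonincreasing, $\sum_{l\geq j}\alpha_lw_l$ is a nonnegative combination of the vectors $U_l-U_{j-1}$ over the good levels $l\geq j$. By \eqref{eq:pair}, its inner product with $\sum_{l\geq j}\alpha'_lw'_l$ is at least $-O(\zeta/\eta)$. Hence
\[
\|\theta-\theta'\|^2\leq\sum_{l<j}(\alpha_l-\alpha_l')^2\Delta_l+\sum_{l\geq j}(\alpha_l^2\Delta_l+\alpha_l'^2\Delta_l')+O(\zeta/\eta).
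\]
Let $\alpha_l^\circ$ be defined like $\alpha_l$, but from the levels $l<j$ only. The min-max formula gives $\alpha_l,\alpha_l'\geq\alpha_l^\circ$. It follows that $(\alpha_l-\alpha_l')^2\leq\alpha_l^2+\alpha_l'^2-2(\alpha_l^\circ)^2$. Applying the first identity in \eqref{eq:hull} to $\alpha$, $\alpha'$, and $\alpha^\circ$, we find
\begin{equation}\label{eq:jump}
\|\theta-\theta'\|^2\leq2\sum_{l\geq j}C_l+O(\zeta/\eta)\leq2\rho^{2j}+O(\zeta/\eta).
\end{equation}

The field $\theta$ is bounded and takes finitely many values. Its remaining jumps lie inside cells, where equality holds in \eqref{eq:good}. The functions in \eqref{eq:good} are $3b/R$-Lipschitz. By the coarea formula, these additional surfaces have Gaussian area $O(b/(\zeta R))=o(1)$ on average over $\zeta'$.

By the Gaussian divergence theorem, $\int\ip\theta z\,d\gamma$ is at most the integral of $\|\theta-\theta'\|$ over the jump set. In the variable $z$, the interfaces of level $l$ have Gaussian area $RA_l/\Lambda$ on average over $B_t$. Thus \eqref{eq:jump} yields
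\begin{equation}\label{eq:fluxup}
\frac{\E\ip\theta z}{R}\leq\frac{\sqrt2\,k\bar A}{\Lambda}+O(\sqrt{\zeta/\eta})+o(1).
\end{equation}

On the other hand, \eqref{eq:good} and regularity give $\ip\theta z/R=\sum_l\alpha_l\|w_l\|^2+O(\zeta/\sqrt\eta)$ everywhere. The sum is nonnegative and at least $\sum_l\alpha_l\Delta_l-k\sqrt\eta$. By Lemma~\ref{lem:sched} and \eqref{eq:hull},
\[
2\sum_l\alpha_l\Delta_l\geq3\mu k-\sum_lW_l/\tau_l .
\]
At $(k-1)$-good points, $\tau_l\geq Y_l^2\triangleq\|U_l\|^2+\eta/2$. Combining these facts with \eqref{eq:fluxup}, we obtain
\begin{equation}\label{eq:almost}
\frac{2\sqrt2\,k\bar A}{\Lambda}+\sum_lW_l\,\E\frac{1\{\|U_l\|\leq b\}}{Y_l^2}\geq3\mu k-O\big(1/b+\sqrt\eta+\sqrt{\zeta/\eta}\big)-o(1).
\end{equation}

\emph{Step 4: Distortion.}
Fix $l$. Let $c$ be the reproduction point of $X_l$, and put
\[
\varphi=Y_l^{-3}1\{\|U_l\|\leq b\},\qquad \nu=\frac{B_{t'}-c}{\|B_{t'}-c\|},\qquad G=\frac{\Lambda\|B_{t'}-c\|}{K-1}.
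\]
The weight $\varphi$ is bounded and depends only on $(B_t,X_l)$. Given $(B_t,X_l)$, the density of $B_{t'}$ is proportional to a Gaussian density times $p_{X_l}(t',\cdot)$. Integrating the divergence of $\nu$ by parts gives
\[
\E\Big[\varphi\Big(\frac{\Lambda}{G}+\Lambda\ip{\nu}{U_l(t')}-\frac{\ip{\nu}{B_{t'}-B_t}}{t'-t}\Big)\Big]=0 .
\]
The vector $B_t-(t/t')B_{t'}$ is independent of $(B_{t'},X_l)$ and has covariance at most $(t'-t)I$. Therefore
\[
\frac{\E|\ip{\nu}{B_{t'}-B_t}|}{t'-t}\leq\sqrt{K/t'}+(t'-t)^{-1/2}=o(\Lambda).
\]
With \eqref{eq:flat}, this shows that $\E[\varphi/G]\leq\E[\varphi Y_l]+o(1)$. By the arithmetic-geometric mean (AM--GM) inequality, $3\varphi Y_l\leq2\varphi/G+G^2$. Also $\E\|B_1-B_{t'}\|^2\leq KR^2/\Lambda^2=o(K^2/\Lambda^2)$. Hence
\[
\E[\varphi Y_l]\leq\E G^2+o(1)\leq\Lambda^2d_l/K^2+o(1).
\]
Insert this in \eqref{eq:almost}. Let $K\to\infty$, then $\zeta\to0$, and finally $\eta\to0$ and $b\to\infty$. \hfill$\blacksquare$

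\section{Proof of Lemma~\ref{lem:sched}}\label{app:sched}
\emph{Step 1: Structure of a minimizer.}
Let $F$ denote the left side of \eqref{eq:sched}. With $\alpha_k=0$, its first term equals $\sum_l(\alpha_l-\alpha_{l+1})\tau_l$. The sublevel sets of $F$ are compact, so we may work at a minimizer.

If $\alpha_l=\alpha_{l+1}$ and $\tau_l<\tau_{l+1}$, raising $\tau_l$ lowers $F$. If $\tau_l=\tau_{l+1}$ and $\alpha_{l+1}<\alpha_l$, raising $\alpha_{l+1}$ lowers $F$. Hence both sequences are constant on the same blocks $[t_n,t_{n+1})$ and strictly monotone from block to block.

We now index $\alpha$ and $\tau$ by blocks, and let $\mathsf C_n$ and $\mathsf W_n$ be the sums of $C_l$ and $W_l$ over block $n$. Put
\[
N_n=t_{n+1}-t_n,\quad w_n=\rho^{2N_n},\quad z_n=\alpha_n\tau_n,\quad u_n=1-\frac{\alpha_{n+1}}{\alpha_n},\quad v_n=1-\frac{\tau_{n-1}}{\tau_n}.
\]
Stationarity gives $\mathsf C_n/\alpha_n=z_nv_n$ and $\mathsf W_n/\tau_n=z_nu_n$. The Hessian in $(\alpha_n,\tau_n)$ has determinant $4\mathsf C_n\mathsf W_n/z_n^3-1$, which must be nonnegative. Since $\mathsf C_n\mathsf W_n=(1-w_n)^2/w_n$ and $\sum z_nu_n=\sum z_nv_n$, we obtain
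\begin{equation}\label{eq:stat}
z_n^3u_nv_n=\frac{(1-w_n)^2}{w_n},\qquad u_nv_n\geq\frac14,\qquad F=\frac32\sum_nz_n(u_n+v_n).
\end{equation}

\emph{Step 2: Decoupling the blocks.}
Let $x_n=\tau_n\rho^{2t_{n+1}}$ and $y_n=\alpha_n\rho^{-2t_n}$, with zero values beyond the ends. The stationarity equations give
\[
x_n^2=z_nw_n\frac{v_n}{u_n},\quad y_n^2=z_nw_n\frac{u_n}{v_n},\quad x_ny_{n+1}=z_n(1-u_n),\quad y_nx_{n-1}=z_n(1-v_n).
\]
The function
\[
\Omega(x,y)=\frac{(y-x)\min\{x,y\}}2=\frac{xy-x^2}{2}+\frac{(x^2-xy)_+^2}{2x^2}
\]
is antisymmetric and vanishes at $y=0$. We may therefore add $\Omega(x_n,y_{n+1})+\Omega(y_n,x_{n-1})$ to the $n$th term of $F$ without changing the sum. Denote the resulting term by $z_nB_n$. It remains to prove $z_nB_n\geq3\mu N_n$ for each block, so we drop the index.

By symmetry, assume $u=G/\lambda$ and $v=G\lambda$ with $\lambda\leq1$. Since $uv\geq1/4$ and $u\leq1$, we have $1/2\leq G\leq\lambda$. Put $s=w/\lambda^2$ and $p=1-G\lambda$. Discarding one nonnegative term gives $B\geq2G+1-w-\ell$, where
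\[
\ell=\frac{s(1-\lambda^2)^2}{2}-\frac{(s-p)_+^2}{2s}-\frac{G(1-\lambda)^2}{\lambda}.
\]
Maximizing over $s>0$ shows that
\[
\ell\leq\bar\ell(G)\triangleq(1-G\lambda)(1-\varsigma)-\frac{G(1-\lambda)^2}{\lambda},\qquad\varsigma=\lambda\sqrt{2-\lambda^2}.
\]

\emph{Step 3: Two inequalities in one variable.}
First, $\bar\ell(2/3)\leq0$. Since $1-\varsigma^2=(1-\lambda^2)^2$, this follows from $\lambda(3-2\lambda)(1+\lambda)^2\leq2(1+\varsigma)$. Even with $\varsigma^2$ in place of $\varsigma$, the right side exceeds the left by $(1-\lambda)^2(2+\lambda)$.

Second, $\bar\ell(1/2)\leq1/32$. This is equivalent to
\[
\psi(\lambda)+2\lambda+1/\lambda\geq63/16,\qquad \psi(\lambda)=\lambda(2-\lambda)\sqrt{2-\lambda^2}.
\]
The function $\psi$ is concave, as the product of an increasing and a decreasing positive concave function. Checking endpoints therefore shows that $\psi(\lambda)\geq c+c'\lambda$ on each interval below. The last row is the resulting AM--GM lower bound, and it exceeds $63/16=3.9375$.
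\[
\begin{array}{c|ccccc}
\lambda&[0.5,0.6]&[0.6,0.65]&[0.65,0.7]&[0.7,0.8]&[0.8,1]\\\hline
c&0.574&0.758&0.892&1.118&1.59\\
c'&0.835&0.528&0.322&0&-0.59\\
c+2\sqrt{2+c'}\geq&3.9414&3.9379&3.9396&3.9464&3.9648
\end{array}
\]
As $\bar\ell$ is affine and nonincreasing in $G$, we conclude that
\begin{equation}\label{eq:B}
B\geq2G+1-w-\tfrac3{16}\big(\tfrac23-G\big)_+ .
\end{equation}

\emph{Step 4: Comparison with the best period.}
Let $\mathsf R=B^3/(27G^2(1-w))$. By \eqref{eq:stat}, $zB=3\mathsf R^{1/3}N\phi(N)$, so we need $\mathsf R\geq(\mu/\phi(N))^3$. For $w\leq1/2$, apply AM--GM to \eqref{eq:B} separately for $G\geq2/3$ and $G<2/3$. This gives
\begin{equation}\label{eq:R}
(1-w)\mathsf R\geq\min\big\{1-w,\ (\tfrac{35}{32})^2(\tfrac78-w)\big\}.
\end{equation}
\begin{itemize}
\item If $w\leq\sqrt5-2$, the minimum equals $1-w$, so $\mathsf R\geq1$.
\item On $[\sqrt5-2,1/2]$, the function $(1-w)(1+w)^3/(8w)$ is convex. At both endpoints, it is at most each of the two affine functions in \eqref{eq:R}. By \eqref{eq:double}, $\mathsf R\geq(\phi(2N)/\phi(N))^3$ on this interval.
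\item If $w>1/2$, then \eqref{eq:B} and $G\geq1/2$ give $B\geq\frac{31}{16}G+1-w$. Thus $\mathsf R\geq(31/32)^2>0.93$. Some integer multiple of $Q=\log(1/w)<\log2$ lies in $[\log4,\log8]$. The convex function \eqref{eq:f} satisfies $f(\log2)>0.90$ and $f(\log4),f(\log8)<0.86$. Hence $(\mu/\phi(N))^3\leq(0.86/0.90)^3<0.93$.
\end{itemize}
Summing $z_nB_n\geq3\mu N_n$ over the blocks proves the lemma. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:ach}}\label{app:ach}
\emph{Step 1: The tree at a fixed point.}
Fix $z\in\mathbb T$. By backward induction and the Poisson mapping theorem, the values $T_i(z)$ of the children of a node form a unit-rate Poisson process on $(0,\infty)$. Indeed, each $S_i(z)$ is then a unit exponential, so $\E S_i(z)^{-\beta}=\Gamma(1-\beta)$.

The points of this process carry independent marks. Each mark consists of $y_i-z\sim\chi_l$ and an independent subtree, whose law is tilted by $S_i(z)^{-\beta}/\Gamma(1-\beta)$. The tilt gives $S_i(z)$ the Gamma$(1-\beta)$ law. It does not affect the marks of the children of $i$, because these are independent of $S_i(z)$.

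Along the path of successive minimizers at $z$, the errors $y^{(l)}-z$ are therefore independent with laws $\chi_l$. Let $d_l$ be the squared error of the estimate along this path, averaged over $z\in\mathbb T$. Then
\begin{equation}\label{eq:Ed}
\E d_l=K/\tau_l .
\end{equation}
For a point $i$ of the process at level $l$, the gradient $V_l=\nabla\log T_i(z)$ depends only on its mark. By \eqref{eq:race}, it is a sum of independent centered scores with weights $\beta^{j-l}$. Thus
\begin{equation}\label{eq:EV}
\E\|V_l\|^2\leq(1+\eta)K\sum_{j\geq l}\beta^{2(j-l)}\Delta_j\leq(1+\eta)K\tau_l\qquad(l\geq1),
\end{equation}
and $\E\|V_0\|^2\leq2(1+\eta)K$.

\emph{Step 2: The interfaces.}
By backward induction, the expected number of children with $\inf_zT_i(z)\leq t$ is $O(t)$. Since $\beta<1$, this gives $\E\sup_zS(z)^{-\beta}<\infty$ for their parent, which continues the induction. Compactness of $\mathbb T$ gives $\sup_zS(z)<\infty$. Hence, almost surely, each node has finitely many children that can be selected.

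Each node $v$ defines a periodic partition $\Pi_v$ of $\R^K$, according to the packet sent from $v$. Where $i$ is selected, $\log T_i$ is a minimum of finitely many smooth functions, all containing the additive constant $\log E_i$. These constants have continuous laws. By Sard's theorem, the boundaries of $\Pi_v$ in $\mathbb T$ almost surely lie in finitely many compact pieces of smooth hypersurfaces.

Let $\mathcal C_v\subseteq\mathbb T$ be the compact set on which $v$ and all its ancestors attain their respective minima. For the root, $\mathcal C_v=\mathbb T$. Let $A_l$ be the area, per unit volume, of the interfaces of $\Pi_v$ inside $\mathcal C_v$, summed over the nodes $v$ of level $l-1$.

On an interface, two children $i,i'$ tie for the minimum. Apply the Mecke formula to $v$, its ancestors, and this pair, and apply the coarea formula to $\log T_i-\log T_{i'}$. At a fixed $z$, unordered pairs that tie for the minimum at value $t$ have intensity $\frac12te^{-t}dt$ per unit of logarithmic gap. The condition $z\in\mathcal C_v$ contributes the tilt from Step 1. With $V_l'$ an independent copy of $V_l$, we get for $l\geq1$
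\begin{equation}\label{eq:EA}
\E A_l\leq\frac12\E\|V_l-V_l'\|\int_0^\infty\frac{t^{1-\beta}e^{-t}}{\Gamma(1-\beta)}\,dt\leq(1-\beta)\sqrt{(1+\eta)K\tau_l/2},
\end{equation}
where we used \eqref{eq:EV}. The root has no tilt, and $\E A_0\leq\sqrt{(1+\eta)K}$.

Put $\bar A=\frac1k\sum_l\varrho^lA_l$ and $\bar d=\frac1k\sum_l\varrho^{-2l}d_l$. By \eqref{eq:Ed}, \eqref{eq:EA}, and H\"older's inequality applied to $\bar A^{2/3}\bar d^{1/3}$, some realization of the tree satisfies
\begin{equation}\label{eq:real}
\bar A^2\bar d\leq\tfrac12(1+\eta)K^2\big(1-\varrho^2+\sqrt2/k\big)^2 .
\end{equation}
We fix this realization and let $\epsilon\to0$.

\emph{Step 3: Distortion.}
Let $z=\epsilon\xi/s_{t_0}+\vartheta$. Modulo the period, $z$ is uniform and independent of the differences $z-z_l\sim\mathcal N(0,\epsilon^2\varrho^{2l}I)$. With probability tending to one, the packets in a block follow the path of minimizers at $z$. The errors $y^{(l)}-z_l$ are always bounded, because the kernels have compact support. Hence, for $0\leq i<N$ and uniformly over blocks,
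\begin{equation}\label{eq:Dach}
D_{t_0+lN+i}=s_0^2\epsilon^{-2}\varrho^{-2l}a^{2i}(d_l+o(1)).
\end{equation}

\emph{Step 4: Entropy.}
Let $p_{v,m}(z)$ be the probability that a $\mathcal N(z,\epsilon^2\varrho^{2l}I)$ vector lies in cell $m$ of $\Pi_v$. At time $t=t_0+lN$, the current node $v$ and the point $z$ are functions of $(\xi,m^{t-1},\omega)$. The cross-entropy bound gives $H_t\leq\E[-\log p_{v,m_t}(z)]$.

Fix $\zeta>0$. By compactness, a node $v$ with $\operatorname{dist}(z,\mathcal C_v)>\zeta$ is reached only if some $\|z-z_j\|$ exceeds a positive constant. This has probability $O(e^{-c/\epsilon^2})$. The logarithms have bounded second moments, so this event contributes $o(\epsilon)$ by the Cauchy--Schwarz inequality. On its complement, we drop the condition that $v$ is reached and obtain
\[
H_t\leq\sum_v\frac1{|\mathbb T|}\int_{\operatorname{dist}(z,\mathcal C_v)\leq\zeta}H(p_{v,\cdot}(z))\,dz+o(\epsilon),
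\]
where the sum is over the finitely many selectable nodes of level $l-1$.

At distance $x$ from the boundaries of $\Pi_v$, the integrand is $O(e^{-cx^2/\epsilon^2})$. At almost every interface point, $\Pi_v$ blows up to two half-spaces. At normal distance $\epsilon\varrho^ly$ from such a point, the integrand therefore tends to $h_2(\Phi(y))$. Apply dominated convergence in normal coordinates along the smooth pieces, and then let $\zeta\to0$. This gives
\begin{equation}\label{eq:Hach}
H_{t_0+lN}\leq\epsilon\varrho^l(\kappa A_l+o(1)).
\end{equation}
In the silent cycles, $H_t=0$.

By \eqref{eq:balance} and \eqref{eq:Hach}, the constraint \eqref{eq:rate} holds for some $\epsilon=(1-o(1))N\delta/(\kappa\bar A)$. Then \eqref{eq:cost} and \eqref{eq:Dach} give
\[
\limsup_{\delta\to0}\delta^2J_K(\delta)\leq a^2Ms_0^2\,\frac{\kappa^2(a^{2N}-1)}{N^3(a^2-1)}\,\bar A^2\bar d .
\]
Insert \eqref{eq:real}, and let $k\to\infty$ and $\eta\to0$. Since $(a^{2N}-1)(1-\varrho^2)^2/N^3=\phi(N)^3$ and $s_0^2=\sigma^2/(a^2-1)$, the theorem follows. \hfill$\blacksquare$

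\end{document}
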